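\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title[A short proof of the scaling limit of the WIM]{A short proof of the scaling limit of the Wasserstein information matrix on Gaussian mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Li and Zhao showed that the Wasserstein information matrix of a one-dimensional homogeneous Gaussian mixture, suitably renormalized, converges to an explicit diagonal matrix as the variance tends to zero. We give a short, self-contained proof. The information matrix is the Gram matrix of functions that are close, in a weighted $L^2$ norm, to the indicators of disjoint intervals. This gives the diagonal form, and one application of dominated convergence gives the diagonal entries. The same argument covers inhomogeneous lattices and exponential power components, including Laplace components, and it determines the second-order term.
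\end{abstract}

\maketitle

\section{Introduction}

Optimal transport equips the space of probability densities with a Riemannian metric \cite{Villani}. Its pullback to a parametric model is represented by the Wasserstein information matrix (WIM) \cite{ChenLi,WIM}. For a Gaussian mixture model (GMM) with fixed components, the parameters are the mixing weights. Letting the components shrink to point masses therefore suggests a transport metric on the probability simplex. Li and Zhao \cite{LZ} identified this metric through a detailed asymptotic analysis of the matrix entries. Their answer is very simple, which raises a question: {\em can the limit be read off from the structure of the matrix, with almost no asymptotic analysis?}

We show that it can. A 1D homogeneous GMM is a density
\[
\rho_\theta=\sum_{k=1}^N p_k\rho_k,\qquad \rho_k=\mathcal N(\mu_k,\sigma^2),\qquad \mu_{k+1}-\mu_k=d>0,
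\]
with weights $p_k=\theta_{k-1}-\theta_k$, where $1=\theta_0>\theta_1>\dots>\theta_N=0$. Write $G_W(\theta;\sigma)$ for its WIM in the coordinates $\theta_1,\dots,\theta_{N-1}$. The main theorem of \cite{LZ} is the following.

\begin{theorem}[{\cite[Theorems 1 and 3]{LZ}}]\label{thm:main}
For every 1D homogeneous GMM and all $1\le i,j\le N-1$,
\[
\lim_{\sigma\to0}\frac{(G_W(\theta;\sigma))_{ij}}{K(\sigma)}=\frac{\delta_{ij}}{\sqrt{p_ip_{i+1}}},
\qquad
K(\sigma)=\sqrt{2\pi^3}\,\frac{\sigma^3}{d}\,e^{d^2/(8\sigma^2)}.
\]
\end{theorem}

The only earlier proof we know is the original one. It first bounds the off-diagonal entries by splitting the line into three regions. It then reduces each diagonal entry in three stages, which treat the domain, the denominator and the numerator, the last with boundary layers of width $\sqrt\sigma$. Finally, it applies a variant of Laplace's method around a matching point that depends on $\sigma$ and on the weights. In our proof, a single norm estimate replaces the off-diagonal analysis and all the work on the domain and the numerator. The denominator is kept as it is, and no matching point is needed.

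Several ingredients come from \cite{LZ}. The authors observe there that the difference of two adjacent distribution functions is nearly $1$ between the two means. They discard the rest of the line using a Gaussian tail bound and the inequality $\rho_\theta\ge p_k\rho_k$, and they finish with the same elementary integral as we do. Our contribution is to apply the tail bound on \emph{both} sides of each mean and to read the result as a perturbation of a Gram matrix, and then to put the remaining integral in a form with an evident dominating function.

There is related work in other settings. For $N=2$, the integral defining the WIM was used by Chafa\"i and Malrieu \cite[Section 4]{CM} to bound Poincar\'e constants of mixtures, including mixtures of two Gaussians. The principle that the cost of crossing a barrier is governed by the integral of the reciprocal density goes back to Kramers \cite{Kramers}; see \cite{PSV,AMPSV} for variational treatments. Transport metrics on finite sets were introduced in \cite{Maas}, among other places, and the geometric mean is one of the admissible means in \cite{GKM}. Our proofs use no result from these papers or from \cite{LZ}.

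Section \ref{sec:limit} contains the complete proof of Theorem \ref{thm:main}. Section \ref{sec:general}, which is not needed for that proof, applies the method to inhomogeneous models and to the second-order term. Section \ref{sec:discussion} is a brief discussion.

\section{The scaling limit in Gaussian mixture models}\label{sec:limit}

In this section, we write the WIM as a Gram matrix and compute its limit. All limits are taken as $\sigma\to0$ with the other parameters fixed, and implied constants may depend on those parameters.

\subsection{The information matrix as a Gram matrix}

Let $F_k$ be the distribution function of $\rho_k$. The tangent vector $\partial_{\theta_i}\rho_\theta=\rho_{i+1}-\rho_i$ corresponds, through the continuity equation $\partial_{\theta_i}\rho_\theta+(\rho_\theta v_i)'=0$, to the velocity field $v_i=(F_i-F_{i+1})/\rho_\theta$. The WIM has entries $\int v_iv_j\rho_\theta\,dx$. Thus, as in \cite[eq.~(3)]{LZ},
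\begin{equation}\label{eq:gram}
(G_W)_{ij}=\langle F_i-F_{i+1},\,F_j-F_{j+1}\rangle,
\qquad\text{where}\quad
\langle u,v\rangle=\int_\R\frac{uv}{\rho_\theta}\,dx .
\end{equation}
We write $\|\cdot\|$ for the norm of this inner product, which depends on $\sigma$. We also set
\[
H_k=\one_{[\mu_k,\infty)},\qquad \chi_i=H_i-H_{i+1}=\one_{[\mu_i,\mu_{i+1})}.
\]
The functions $\chi_i$ are indicators of disjoint intervals, so they are orthogonal.

\subsection{The limit of the Wasserstein metric}

The idea is to replace each $F_k$ in \eqref{eq:gram} by the step function $H_k$:
\[
(G_W)_{ij}\ \approx\ \langle\chi_i,\chi_j\rangle=\delta_{ij}\|\chi_i\|^2 .
\]
The first proposition controls the replacement, and the second evaluates what remains.

\begin{proposition}[Step approximation]\label{prop:step}
For each $k$, we have $\|F_k-H_k\|^2\le \pi\sigma^2/(2p_k)$.
\end{proposition}

\begin{proposition}[Norm of an indicator]\label{prop:gap}
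For each $i$, we have $\|\chi_i\|^2/K(\sigma)\to 1/\sqrt{p_ip_{i+1}}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:step}, $F_i-F_{i+1}=\chi_i+r_i$ with $\|r_i\|=O(\sigma)$. By Proposition \ref{prop:gap}, $\|\chi_i\|=O(\sqrt K)$. Expanding \eqref{eq:gram} and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:diag}
(G_W)_{ij}=\delta_{ij}\|\chi_i\|^2+O\bigl(\sigma\sqrt K+\sigma^2\bigr).
\end{equation}
Divide by $K$, which tends to infinity, and apply Proposition \ref{prop:gap}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:step}]
On either side of $\mu_k$, the quantity $|F_k-H_k|$ is a Gaussian tail. With $z=|x-\mu_k|$, the inequality $(z+u)^2\ge z^2+u^2$ for $u\ge0$ gives
\[
|F_k(x)-H_k(x)|=\int_0^\infty\frac{e^{-(z+u)^2/(2\sigma^2)}}{\sqrt{2\pi}\,\sigma}\,du
\le\rho_k(x)\int_0^\infty e^{-u^2/(2\sigma^2)}\,du=\sqrt{\frac\pi2}\,\sigma\rho_k(x).
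\]
Square, divide by $\rho_\theta\ge p_k\rho_k$, and integrate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
Place the origin at the midpoint of $[\mu_i,\mu_{i+1}]$. Then $\mu_k=n_kd/2$, where $n_i=-1$, $n_{i+1}=1$, and $|n_k|\ge3$ for every other $k$. Put $\eps=4\sigma^2/d^2$ and substitute $x=\eps td/2$, so that
\[
dx=\frac{2\sigma^2}{d}\,dt,\qquad
\frac{(x-\mu_k)^2}{2\sigma^2}=\frac{(\eps t-n_k)^2}{2\eps}
=\frac{d^2}{8\sigma^2}+\frac{\eps t^2}{2}-n_kt+\frac{n_k^2-1}{2\eps}.
\]
Since $\|\chi_i\|^2=\int_{-d/2}^{d/2}dx/\rho_\theta$, we obtain the exact identity
\begin{equation}\label{eq:exact}
\frac{\|\chi_i\|^2}{K(\sigma)}
=\frac2\pi\int_{-1/\eps}^{1/\eps}\frac{e^{\eps t^2/2}\,dt}{\sum_k p_k\,e^{n_kt-(n_k^2-1)/(2\eps)}} .
\end{equation}
The terms $k=i,i+1$ of the denominator add up to $D(t)=p_ie^{-t}+p_{i+1}e^{t}$. The other terms are positive and tend to $0$ for each fixed $t$. The numerator tends to $1$, and it is at most $e^{|t|/2}$ because $\eps|t|\le1$. So the integrand, extended by zero, tends to $1/D(t)$ and is dominated by the integrable function $e^{|t|/2}/D(t)$. With $y=e^t$, the limit of \eqref{eq:exact} is
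\[
\frac2\pi\int_\R\frac{dt}{D(t)}=\frac2\pi\int_0^\infty\frac{dy}{p_i+p_{i+1}y^2}=\frac1{\sqrt{p_ip_{i+1}}}.\qedhere
\]
\end{proof}

\section{Generalizations of the scaling limit}\label{sec:general}

The analysis in \cite{LZ} is also used there for unequal gaps, Laplace components and a second-order expansion. In this section, we check that the shorter argument reaches these cases too.

\subsection{Inhomogeneous gaps and other components}

Fix $\beta\ge1$, and let $f(z)=c_\beta e^{-|z|^\beta/\beta}$ be normalized to be a probability density. It is Gaussian for $\beta=2$ and Laplace for $\beta=1$. Given $a,s_1,\dots,s_N>0$, consider the components
\begin{equation}\label{eq:inhom}
\rho_k(x)=\frac1{s_k\sigma}f\Bigl(\frac{x-\mu_k}{s_k\sigma}\Bigr),\qquad \mu_{k+1}-\mu_k=a(s_k+s_{k+1}).
\end{equation}
This relation between gaps and scales is the one imposed in \cite[Theorem 4]{LZ}. The WIM is again given by \eqref{eq:gram}.

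\begin{theorem}\label{thm:inhom}
For the model \eqref{eq:inhom}, set
\[
K_\beta(\sigma)=\frac{\sigma^{\beta+1}}{c_\beta a^{\beta-1}}\,e^{(a/\sigma)^\beta/\beta},\qquad w_i=\frac{s_{i+1}}{s_i+s_{i+1}}.
\]
Then
\[
\lim_{\sigma\to0}\frac{(G_W)_{ij}}{K_\beta(\sigma)}
=\delta_{ij}\,\frac{\pi w_is_i}{\sin(\pi w_i)}\Bigl(\frac{s_i}{p_i}\Bigr)^{1-w_i}\Bigl(\frac{s_{i+1}}{p_{i+1}}\Bigr)^{w_i}.
\]
\end{theorem}

The case $\beta=2$ is \cite[Theorem 4]{LZ}. If all $s_k=1$, the limit is $\frac\pi2\delta_{ij}/\sqrt{p_ip_{i+1}}$ for every $\beta$. For $\beta=1$, this is the result sketched in \cite[Remark 3]{LZ}.

\begin{proof}
Since $(z+u)^\beta\ge z^\beta+u^\beta$ for $z,u\ge0$, the proof of Proposition \ref{prop:step} gives $|F_k-H_k|\le s_k\sigma\rho_k/(2c_\beta)$, and hence $\|F_k-H_k\|=O(\sigma)$. As in the proof of Theorem \ref{thm:main}, it remains to find the limit of $\|\chi_i\|^2/K_\beta$.

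Place the origin at $\mu_i+as_i$ and write $\mu_k=as_kn_k$. Then $n_i=-1$ and $n_{i+1}=1$. For every other $k$ we have $|n_k|>1$, because a whole gap adjacent to $\mu_k$ lies between $\mu_k$ and the origin. With $\eps=(\sigma/a)^\beta$ and $x=a\eps t$,
\[
\frac{\|\chi_i\|^2}{K_\beta(\sigma)}=\int_{-s_i/\eps}^{s_{i+1}/\eps}\frac{dt}{\sum_k (p_k/s_k)\,e^{E_k(t)}},
\qquad E_k(t)=\frac{1-|n_k-\eps t/s_k|^\beta}{\beta\eps}.
\]
For fixed $t$, we have $E_i\to-t/s_i$ and $E_{i+1}\to t/s_{i+1}$, while $E_k\to-\infty$ for every other $k$. On the range of integration, the inequality $r^\beta\le r$ for $r\in[0,1]$ gives $E_i\ge|t|/(\beta s_i)$ when $t\le0$, and $E_{i+1}\ge t/(\beta s_{i+1})$ when $t\ge0$. Dominated convergence therefore applies. Put $A=p_i/s_i$, $B=p_{i+1}/s_{i+1}$ and $y=(B/A)e^{t/(w_is_i)}$. The limit is
\[
\int_\R\frac{dt}{Ae^{-t/s_i}+Be^{t/s_{i+1}}}
=\frac{w_is_i}{A^{1-w_i}B^{w_i}}\int_0^\infty\frac{y^{w_i-1}}{1+y}\,dy .
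\]
The last integral equals $\pi/\sin(\pi w_i)$, by Euler's formula.
\end{proof}

\subsection{The second-order term}

We return to the homogeneous Gaussian model. Because \eqref{eq:exact} is an identity, it can be expanded directly.

\begin{theorem}\label{thm:second}
In the setting of Theorem \ref{thm:main}, with $\ell_i=\log(p_i/p_{i+1})$,
\[
\frac{(G_W)_{ij}}{K(\sigma)}=\frac{\delta_{ij}}{\sqrt{p_ip_{i+1}}}\Bigl(1+\frac{\pi^2+\ell_i^2}{2}\,\frac{\sigma^2}{d^2}\Bigr)+O(\sigma^4).
\]
\end{theorem}

\begin{proof}
After division by $K$, the error in \eqref{eq:diag} is exponentially small, so it suffices to expand \eqref{eq:exact}. For $|t|\le1/\eps$ and $|n_k|\ge3$,
\[
n_kt-\frac{n_k^2-1}{2\eps}\le|t|-\frac{(|n_k|-1)^2}{2\eps}\le|t|-\frac2\eps .
\]
Hence the denominator in \eqref{eq:exact} is $D(t)(1+O(e^{-2/\eps}))$, uniformly on the range of integration. By Taylor's theorem, the numerator is $1+\eps t^2/2+O(\eps^2t^4e^{|t|/2})$ there. Since $1/D(t)=O(e^{-|t|})$, it follows that
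\[
\frac{\|\chi_i\|^2}{K(\sigma)}=\frac2\pi\int_\R\frac{1+\eps t^2/2}{D(t)}\,dt+O(\eps^2).
\]
Now $D(t)=2\sqrt{p_ip_{i+1}}\cosh(t-\ell_i/2)$, and the classical integrals $\int_\R u^m\,du/\cosh u$ equal $\pi$, $0$ and $\pi^3/4$ for $m=0,1,2$. The main term is therefore $\bigl(1+\eps(\pi^2+\ell_i^2)/8\bigr)/\sqrt{p_ip_{i+1}}$, where $\eps=4\sigma^2/d^2$.
\end{proof}

\begin{remark}
Theorem 5 of the arXiv version of \cite{LZ} has, in place of $(\pi^2+\ell_i^2)/2$, the coefficient $\frac{\pi^2}2+\frac4\pi g'(1)\ell_i+\frac2\pi\ell_i^2$. Here $g(k)=\int_0^\infty(1+y^{(k+1)/k})^{-1}dy$, so that $g'(1)=\pi/4$. The two expressions agree when $p_i=p_{i+1}$, but not in general. As a check on Theorem \ref{thm:second}, note that for $N=2$ a reflection of the line exchanges $p_1$ and $p_2$ and preserves $G_W$. The coefficient must therefore be even in $\ell_1$.
\end{remark}

\section{Discussion}\label{sec:discussion}

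The proof separates the two features of the limiting metric. The metric is diagonal because moving mass from one component to the next requires a flux that is essentially the indicator of the gap between them, and different gaps are disjoint. The geometric mean appears because, near the middle of a gap, the mixture is asymptotically proportional to $p_ie^{-t}+p_{i+1}e^t$, which is a translate of $2\sqrt{p_ip_{i+1}}\cosh t$.

Theorem \ref{thm:inhom} confirms the universality proposed in \cite{LZ} for exponential power components with $\beta\ge1$. We have not tried to characterize all the components for which it holds. The argument relies on the one-dimensional formula \eqref{eq:gram}, and it does not address mixtures in higher dimensions.

\end{document}
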